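# The limits of strategic decentralization beyond binary choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a composite congestion game on two parallel arcs, an atomic player who splits her stock among autonomous deputies can do as well as a Stackelberg leader, never helps an opponent, and never lowers the social cost (Wan 2015). Whether the statement about opponents extends further was left open. This paper shows how far these results extend to parallel networks with convex, strictly increasing and continuously differentiable costs. On three arcs, with $N\ge3$ atomic players of equal weight, an optimal decentralization can divide every opponent's cost by almost $N-1$ and the social cost by almost $N$. The factor $N$ is tight. With unequal weights, an opponent can gain an unbounded factor. Leadership can also be unboundedly better than every decentralization. The paper then considers classes of twice continuously differentiable costs closed under positive scaling and addition of nonnegative constants. Atomic opponents never gain on parallel networks if and only if the class is affine. The social cost never falls if and only if all its members have the form $b+at^p$ with a common exponent $p$. Nonatomic opponents never gain on these networks.

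**Keywords** routing, decentralization, externality, Stackelberg game, composite congestion game

## 1 Introduction

This paper determines how much of the theory of strategic decentralization in binary choice games survives when there are more parallel arcs. An atomic player decentralizes by dividing her stock among deputies, each of whom minimizes his own cost. She pays the sum of their costs. Wan 2015 [11] proves that, on two arcs, the best such division is worth exactly as much as Stackelberg leadership, and that no division lowers an opponent's cost or the social cost. That paper observes that the statement on social cost can fail on larger networks, and leaves the statement on opponents as an open question [11, Section 5].

The following idealized example shows what a third arc changes. Three atomic players have weight 1. Arc 1 is free and has capacity $5/2$. Arc 2 is free up to load $1/2-\delta$, where $\delta$ is small, and its cost has slope 1 beyond that load. Arc 3 costs slightly more than $1/6$. At the equilibrium, arc 1 is full, arc 2 carries $1/2$, and each player pays about $\delta/6$.

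Now let player 3 hand her whole stock to nonatomic deputies. They all take arc 1. Her two opponents are left with larger shares of arc 2, so each bears more of the congestion she causes there. They keep arc 2 free and send the excess $\delta$ by arc 3. Player 3 now pays nothing, each opponent pays about $\delta/12$, and the social cost drops from $\delta/2$ to about $\delta/6$. Section 6 gives a rigorous version with smooth costs.

For parallel networks with convex, strictly increasing and continuously differentiable costs, the results are the following.

(i) Decentralization divides the social cost by at most the total atomic weight over the largest atomic weight. Three arcs and an *optimal* decentralization approach this bound, for every purely atomic profile in which some opponent is at least as large as the decentralizing player. In these examples, $k$ opponents of maximal weight each gain a factor of almost $k$, and all smaller opponents gain an arbitrarily large factor (Theorem 3.1).

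(ii) With three arcs and two players, the ratio of the best decentralization cost to the Stackelberg cost is unbounded (Theorem 3.2).

(iii) Consider a class of twice continuously differentiable costs, closed under positive scaling and addition of nonnegative constants. Atomic opponents never gain exactly when the class is affine (Theorem 4.1). The social cost never falls exactly when the class consists of functions $b+at^p$ with one exponent $p$ (Theorem 4.2). Every other class has a counterexample on three arcs.

(iv) Nonatomic opponents never gain (Theorem 2.1).

Section 2 sets up the model and states (iv). Section 3 treats optimal decentralization, and Section 4 the classes of costs. Section 5 discusses what remains open. All proofs are in Section 6.

### Related literature

Decentralization reverses coalition formation. Hayrapetyan et al. 2006 [7] compare the social cost with coalitions to that of the fully nonatomic game on parallel arcs, and Bhaskar et al. 2010 [1] do so on series-parallel networks. Wan 2012 [10] shows that, on parallel arcs, the nonatomic players' cost does not fall when members of a coalition become nonatomic. Theorem 2.1 extends this to arbitrary deputies.

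The closest work on social cost is Huang 2013 [8]. It shows that collusion among atomic players never raises the social cost when costs are affine and the network is "well-designed", and that it may do so otherwise. One of its examples, reproduced in [11], has three parallel arcs with costs of degrees 1, 2 and 11. Thus sufficiency in Theorem 4.2 is known for $p=1$ in atomic games. The theorem adds every $p>1$ and shows that there is no other class. A two-arc result of Meunier and Pradeau on transfers of stock is described in [11, Section 4].

Harks 2011 [4] bounds the price of anarchy of $N$ atomic players on parallel arcs by $N$. The upper bound in Theorem 3.1 adapts that argument to unequal weights and composite games. The lower bound shows that one self-interested player can recover this whole factor by decentralizing. Goldberg and Polpinit 2007 [2] study the effect of a selfish leader on the social cost for affine parallel arcs. Characterizations by classes of costs, for other properties, appear in Harks and Klimm 2012 [6] and Harks 2026 [5].

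## 2 Model and preliminary results

### 2.1 Composite games on parallel arcs

Finitely many parallel arcs join an origin to a destination. Arc $r$ has per-unit cost function $c_r$.

**Assumption 1.** Each $c_r$ is nonnegative, strictly increasing, convex and continuously differentiable on $[0,\infty)$.

In particular $c_r'(t)>0$ for $t>0$. A cost function is *smooth* if it is also twice continuously differentiable on $(0,\infty)$. Unlike [11], we allow $c_r'(0)=0$, so as to include $b+at^p$. The examples of Section 3 satisfy the original assumption of [11].

There are nonatomic players of total weight $T^0\ge0$ and atomic players of weights $T^1,\dots,T^N>0$. The total weight is $M$. Let $x^i_r$ be the flow of $i$ on arc $r$, and $\xi_r=\sum_ix^i_r$ the load. Atomic player $i$ pays $u^i=\sum_rx^i_rc_r(\xi_r)$, and the social cost is $CS=\sum_r\xi_rc_r(\xi_r)$.

The *marginal cost* of arc $r$ is $c_r(\xi_r)+x^i_rc_r'(\xi_r)$ for an atomic player $i$, and $c_r(\xi_r)$ for the nonatomic players. A flow is a *composite equilibrium* (CE) if everyone uses only arcs of least marginal cost [3]. Denote that least marginal cost by $\lambda^i$, and put
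$$\mu=\lambda^0=\min_rc_r(\xi_r).$$
A CE exists, since these conditions form a continuous variational inequality on a compact convex set [10, Theorem 2.2]. It is unique (Lemma 6.1). The same holds if a *fixed load* $z_r\ge0$ is added to each $\xi_r$.

### 2.2 Decentralization and leadership

A *decentralization strategy* $\alpha$ of player $N$ replaces her by finitely many atomic deputies and a possibly empty set of nonatomic deputies, of total weight $T^N$. Write $\mu(\alpha)$, $u^j(\alpha)$ and $CS(\alpha)$ for the values at the resulting CE, and $U(\alpha)$ for the total cost of her deputies. A strategy is *optimal* if it minimizes $U$. The *trivial* strategy $\bar\alpha$ leaves the game unchanged. The *nonatomic* strategy $\underline\alpha$ has only nonatomic deputies.

As a Stackelberg leader, player $N$ instead chooses a flow $z$ of weight $T^N$. Her opponents play the CE with fixed load $z$, and she pays $\Pi(z)=\sum_rz_rc_r(\xi_r)$. If $z$ is the aggregate flow of her deputies under $\alpha$, then $U(\alpha)=\Pi(z)$.

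### 2.3 The cheapest arc

**Theorem 2.1.** *Under Assumption 1, $\mu(\alpha)\ge\mu(\bar\alpha)$ for every strategy $\alpha$. In particular, nonatomic opponents never gain from a decentralization.*

This result also gives the bound $U(\alpha)\ge T^N\mu(\bar\alpha)$, which is valid for all strategies at once.

## 3 Optimal decentralization on three arcs

### 3.1 Gains to the other players

Let
$$\rho=\frac{T^1+\dots+T^N}{\max_{1\le i\le N}T^i}\le N .$$

**Theorem 3.1.**

1. *Under Assumption 1, $CS(\bar\alpha)\le\rho\,CS(\alpha)$ for every strategy $\alpha$, on any number of parallel arcs.*

2. *Fix a profile with $T^0=0$ in which exactly $k\ge1$ opponents of player $N$ have weight $\max_{1\le i\le N}T^i$. For every $\varepsilon>0$, there are three parallel arcs with positive smooth costs for which $\underline\alpha$ is optimal, $U(\underline\alpha)=\min\Pi$, and every optimal strategy $\alpha$ satisfies*
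$$\frac{CS(\bar\alpha)}{CS(\alpha)}\ge\rho-\varepsilon,\qquad \frac{U(\bar\alpha)}{U(\alpha)}\ge\frac1\varepsilon,\qquad
\frac{u^j(\bar\alpha)}{u^j(\alpha)}\ge\begin{cases}k-\varepsilon&\text{for the $k$ largest opponents }j,\\ 1/\varepsilon&\text{for the other opponents }j.\end{cases}$$

With $N\ge3$ equal weights, $\rho=N$ and $k=N-1$, so the optimal decentralization is a strict Pareto improvement. With weights $(1,\frac12,1)$, player 2 gains an unbounded factor. The open question of [11] therefore has a negative answer, even for optimal strategies.

### 3.2 Comparison with the Stackelberg game

**Theorem 3.2.** *For every $Q>0$, there is a game with three parallel arcs, positive smooth costs, two atomic players of equal weight and no nonatomic players, such that*
$$\inf_\alpha U(\alpha)\ge Q\,\min_z\Pi(z).$$

On two arcs the two costs coincide [11, Theorem 3.2]. On three arcs, a leader can move stock to a more expensive arc of small capacity. This pushes the follower towards the third arc and makes the cheapest arc cheaper. By Theorem 2.1, no set of deputies can do the same.

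## 4 Impact of decentralization and the shape of the costs

Call a nonempty set $\mathcal C$ of smooth functions satisfying Assumption 1 a *class* if $ac+b\in\mathcal C$ whenever $c\in\mathcal C$, $a>0$ and $b\ge0$. A class may be generated by a single function.

**Theorem 4.1.** *For a class $\mathcal C$, the following are equivalent.*

1. *On parallel arcs with costs in $\mathcal C$, no decentralization lowers the cost of an atomic opponent.*
2. *The same holds on three parallel arcs.*
3. *Every function in $\mathcal C$ is affine.*

**Theorem 4.2.** *For a class $\mathcal C$, the following are equivalent.*

1. *On parallel arcs with costs in $\mathcal C$, no decentralization lowers the social cost.*
2. *The same holds on three parallel arcs.*
3. *There is one $p\ge1$ such that every function in $\mathcal C$ has the form $b+at^p$.*

The two conclusions of [11, Theorem 4.1] thus have different ranges of validity. With the quartic costs $b_r+a_rt^4$ used in traffic models, decentralization never improves the social cost on parallel arcs, but it can benefit an atomic opponent. With the costs $b_r+a_r(t+t^2)$, it can do either.

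## 5 Discussion and perspectives

By [11], three is the least number of arcs on which the counterexamples above can occur. Three questions are not settled here.

First, the bound $\rho$ holds for all profiles, but its sharpness is proved only for purely atomic profiles in which the decentralizing player is not the unique largest one. Second, the counterexamples for Theorems 4.1 and 4.2 use strategies close to the trivial one, which need not be optimal. Restricting attention to optimal strategies might admit larger classes, although Theorem 3.1 shows that some restriction on costs remains necessary. Third, the proof of Theorem 2.1 relies on the arcs being parallel, and we do not know whether the theorem holds on series-parallel networks.

## 6 Auxiliary results and the proofs

### 6.1 Properties of a CE

At a CE, write $\gamma_r=c_r(\xi_r)$ and $d_r=c_r'(\xi_r)$. An atomic player $i$ uses arc $r$ if and only if $\gamma_r<\lambda^i$. On every loaded arc,
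$$x^i_r=\frac{(\lambda^i-\gamma_r)_+}{d_r}.\tag{6.1}$$
These flows add up to $T^i$. Hence the loads determine $\lambda^i$ and $x^i$, and a larger player has a larger $\lambda^i$.

The next lemma is a quantitative form of the uniqueness argument of Orda et al. 1993 [9].

**Lemma 6.1.** *Let $x$ and $\tilde x$ be CEs for the same costs, with weights and fixed loads $(T,z)$ and $(\tilde T,\tilde z)$. Then*
$$\sum_r(\tilde\xi_r-\xi_r)_+\le\sum_i(\tilde T^i-T^i)_++\sum_r(\tilde z_r-z_r)_+ .$$
*In particular the CE is unique, and its loads are Lipschitz in $(T,z)$.*

*Proof.* Let $P=\{i:\tilde\lambda^i>\lambda^i\}$ and $R=\{r:\tilde\xi_r>\xi_r\}$. Marginal costs are strictly increasing in the load and nondecreasing in the player's own flow.

If $i\notin P$ and $r\in R$, then $\tilde x^i_r\le x^i_r$. Otherwise $i$ uses $r$ at $\tilde x$, which gives $\tilde\lambda^i>\lambda^i$. If $i\in P$ and $r\notin R$, then $\tilde x^i_r\ge x^i_r$. Otherwise $i$ uses $r$ at $x$, which gives $\lambda^i\ge\tilde\lambda^i$. Therefore
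$$\sum_{r\in R}\big[(\tilde\xi_r-\xi_r)-(\tilde z_r-z_r)\big]\le\sum_{i\in P}\sum_{r\in R}(\tilde x^i_r-x^i_r)\le\sum_{i\in P}(\tilde T^i-T^i).\qquad\square$$

**Lemma 6.2.** *Loads and atomic flows are continuous in the weights, and in the costs for $C^1$ convergence on bounded intervals. They also converge to those of the composite game when the nonatomic players are replaced by atomic players of the same total weight whose largest weight tends to $0$.*

*Proof.* Aggregate the flows of the vanishing players and take a convergent subsequence. The equilibrium conditions of the remaining players pass to the limit. A vanishing player's marginal costs differ from the arc costs by $o(1)$, so the limit aggregate uses only cheapest arcs. The limit is thus the unique CE. $\square$

### 6.2 Variation of the equilibrium

In this subsection the costs are smooth and all players are atomic. The weights $T^i(s)>0$ are affine in a parameter $s$. Either there is no fixed load, or there is a fixed load $z(s)$, affine in $s$, on an arc that remains the unique cheapest one. Dots denote derivatives in $s$.

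At a given $s$, number the used arcs so that $\gamma_1\le\dots\le\gamma_m$. Player $i$ uses arcs $1,\dots,\ell_i$, and $\ell_i$ is nondecreasing in her weight. Put
$$I_r=\{i:\ell_i\ge r\},\quad w_r=\frac1{d_r},\quad y_r=\sum_ix^i_r,\quad \sigma^i_r=\frac{x^i_r}{y_r},\quad q_r=\frac{y_rc_r''(\xi_r)}{d_r},\quad h^i_r=1+q_r\sigma^i_r .$$
For $g\in\mathbb R^m$, let $\langle g\rangle_r=\sum_{t\le r}w_tg_t\big/\sum_{t\le r}w_t$. Given $f\in\mathbb R^m$, consider the adjoint system in the unknown $J\in\mathbb R^m$:
$$J_r+\sum_{i\in I_r}h^i_r\,(J_r-V^i)=f_r\quad(1\le r\le m),\qquad\text{where }A_r=\langle J\rangle_r,\quad V^i=A_{\ell_i}.\tag{6.2}$$
Written as $J_r=(f_r+\sum_ih^i_rV^i)/(1+\sum_ih^i_r)$, it is the fixed point equation of a monotone contraction for the maximum norm. So it has a unique solution, which is nonnegative when $f$ is. The solution is continuous in $f$, $h$ and the ratios of the $w_r$. Adding a constant to $f$ adds that constant to $J$.

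The three quantities $F$ to be studied correspond to the following vectors:
$$\begin{aligned}
F=\mu:&\quad f=(d_1,0,\dots,0);\\
F=CS:&\quad f_r=\gamma_r+\xi_rd_r;\\
F=u^j:&\quad f_r=\lambda^j-\gamma_r+h^j_r\big(\langle\gamma\rangle_{\ell_j}-\gamma_r\big)\ \text{ for }r\le\ell_j,\qquad f_r=0\ \text{ for }r>\ell_j .
\end{aligned}\tag{6.3}$$
In the third case we assume that $\dot T^j=0$, and that either the costs are affine or all loads are positive.

**Lemma 6.3.** *Each of these quantities is locally Lipschitz in $s$, and for almost every $s$,*
$$\dot F=\sum_iV^i\dot T^i+J_1\dot z .$$

*Proof.* The loads are Lipschitz by Lemma 6.1, hence so are $\mu$ and $CS$. In the third case, all slopes are positive and locally Lipschitz in the loads. By (6.1), $\lambda^j$, $x^j$ and $u^j$ are then locally Lipschitz too.

Partition the parameters into the finitely many sets on which $\{(i,r):x^i_r>0\}$ is constant. Discard the countably many isolated points of these sets, and the null set where $\xi$ or $F$ is not differentiable. At a remaining point, take derivatives along the set containing it. On that set, unused arcs stay empty, and $\lambda^i$ and $x^i_r$ are $C^1$ functions of the weights and the positive loads. Differentiating $\lambda^i=\gamma_r+x^i_rd_r$ gives
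$$\dot x^i_r=w_r\dot\lambda^i-h^i_r\dot\xi_r\qquad(r\le\ell_i).\tag{6.4}$$

We first check that $\dot F=\sum_rf_r\dot\xi_r$. This is clear for $CS$. For $\mu$, the difference $c_1(\xi_1)-\mu$ is nonnegative and vanishes at the point considered, so its derivative is zero. For $u^j$, since $\sum_r\dot x^j_r=0$,
$$\dot u^j=\sum_{r\le\ell_j}\Big[(\gamma_r-\langle\gamma\rangle_{\ell_j})\,\dot x^j_r+(\lambda^j-\gamma_r)\,\dot\xi_r\Big].$$
Substituting (6.4), the terms in $\dot\lambda^j$ cancel and (6.3) results.

Finally, (6.2), (6.4) and the identity $\sum_{r\le\ell_i}w_r(J_r-V^i)=0$ yield
$$\sum_rf_r\dot\xi_r=\sum_rJ_r\dot\xi_r+\sum_i\sum_{r\le\ell_i}(J_r-V^i)(w_r\dot\lambda^i-\dot x^i_r)=\sum_rJ_r\Big(\dot\xi_r-\sum_i\dot x^i_r\Big)+\sum_iV^i\dot T^i .$$
The first sum on the right is $J_1\dot z$. $\square$

**Lemma 6.4.** *Fix smooth costs. Let $F$ be $\mu$, $CS$, or, if the costs are affine, the cost of an atomic opponent. Suppose that $A_1\ge\dots\ge A_m$ at the CE of every purely atomic game without fixed load. Then no decentralization lowers $F$, in any composite game with these costs.*

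*Proof.* Consider splitting a player into two atomic deputies of weights $a\ge b>0$, in a purely atomic game. Let the two weights be $a+b-s$ and $s$, for $0<s<b$. The growing deputy is the smaller one, so he uses no more arcs than the other, and his $V^i$ is at least as large. Lemma 6.3 gives $\dot F\ge0$ almost everywhere. By continuity at the endpoints, the split does not lower $F$.

Any division into atomic deputies is a sequence of such splits. For the general case, replace the nonatomic opponents and the nonatomic deputies by small atomic players and apply Lemma 6.2. $\square$

**Lemma 6.5.** *For $q\ge0$ and $g\in\mathbb R^m$, the system*
$$(1+q)J_r+\sum_{i\in I_r}(J_r-V^i)=g_r\qquad(1\le r\le m)\tag{6.5}$$
*has a unique solution, and $\|J\|_\infty\le\|g\|_\infty/(1+q)$. If $\langle g\rangle_r\ge g_{r+1}$ for all $r<m$, then $A$ is nonincreasing.*

*Proof.* Evaluating (6.5) at a largest and at a smallest coordinate of $J$ gives the bound, and hence unique solvability.

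Average the first $r$ equations with the weights $w_t$. A player with $\ell_i\le r$ contributes zero, so
$$(1+q)A_r+\sum_{i\in I_{r+1}}(A_r-V^i)=\langle g\rangle_r .$$
Subtracting equation $r+1$ gives
$$(1+q+|I_{r+1}|)(A_r-J_{r+1})=\langle g\rangle_r-g_{r+1}.$$
Since $A_{r+1}$ lies between $A_r$ and $J_{r+1}$, the claim follows. $\square$

The last lemma turns a solution of (6.2) into a counterexample. Its data are:

- functions $\hat c_1,\hat c_2,\hat c_3$ in a class $\mathcal C$, loads $\xi_1,\xi_2,\xi_3>0$, and a number $z\in[0,\xi_1)$;
- levels $\gamma_1=\gamma_2=0<\gamma_3$;
- positive numbers $\lambda^1,\dots,\lambda^N$, all different from $\gamma_3$, with $\lambda^N<\gamma_3<\lambda^1$.

Put $y=(\xi_1-z,\xi_2,\xi_3)$ and
$$d_r=\frac1{y_r}\sum_i(\lambda^i-\gamma_r)_+,\qquad q_r=\frac{y_r\,\hat c_r''(\xi_r)}{\hat c_r'(\xi_r)} ,$$
and define $x^i_r$ by (6.1). These data determine (6.2) and (6.3).

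**Lemma 6.6.** *Let $F$ be $CS$ or $u^1$. If $J_1<J_2$ for these data, then some decentralization of player $N$ strictly lowers $F$ in a three-arc game with costs in $\mathcal C$.*

*Proof.* Lower $\gamma_1$ slightly and recompute the data. By continuity, $J_1<J_2$ still holds. Add a large constant to all $\gamma_r$ and $\lambda^i$, which does not affect $J_1-J_2$. There are then $a_r>0$ and $b_r\ge0$ such that $c_r=a_r\hat c_r+b_r$ has value $\gamma_r$ and slope $d_r$ at $\xi_r$. With $T^i=\sum_rx^i_r$ and nonatomic weight $z$ on arc 1, the prescribed flow is the CE.

Let player $N$ choose one atomic deputy of weight $T^N-s$ and nonatomic deputies of weight $s$. For small $s$, the supports do not change and arc 1 remains the unique cheapest arc. The nonatomic players therefore act as a fixed load $z+s$ on arc 1. As $\ell_N=2$, Lemma 6.3 gives $\dot F=J_1-A_2$ almost everywhere. This expression is continuous in $s$ and negative at $s=0$. $\square$

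### 6.3 Proofs of Theorems 2.1, 4.1 and 4.2

**Proof of Theorem 2.1.** Suppose first that the costs are smooth, and take $f=(d_1,0,\dots,0)$. Then $J\ge0$. We show by backward induction that $A$ is nonincreasing. Suppose that $A_r\ge\dots\ge A_m$ for some $r\ge2$, which is trivial for $r=m$. Every $i\in I_r$ has $0\le V^i\le A_r$, so
$$J_r=\frac{\sum_{i\in I_r}h^i_rV^i}{1+\sum_{i\in I_r}h^i_r}\le A_r .$$
Since $A_r$ is a strict convex combination of $A_{r-1}$ and $J_r$, we get $A_{r-1}\ge A_r$. Lemma 6.4 applies.

For general costs, use the smooth functions $t\mapsto\frac1\eta\int_t^{t+\eta}c_r$, let $\eta\to0$, and apply Lemma 6.2. $\square$

**Proof of Theorem 4.1.** Clearly 1 implies 2.

*3 implies 1.* For affine costs, (6.2) is (6.5) with $q=0$ and $g=f$. For $r\le\ell_j$, we have $f_r=\lambda^j+\langle\gamma\rangle_{\ell_j}-2\gamma_r$, which is nonincreasing in $r$. Thus $\langle f\rangle_r\ge f_{r+1}$ for $r<\ell_j$. For $\ell_j\le r<m$, we have $f_{r+1}=0$ and
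$$\sum_{t\le r}w_tf_t=\sum_{t\le\ell_j}w_t(\lambda^j-\gamma_t)=T^j>0.$$
Lemmas 6.5 and 6.4 conclude.

*2 implies 3.* Suppose that $c\in\mathcal C$ is not affine. Choose $t_0>0$ with $q:=t_0c''(t_0)/c'(t_0)>0$. In Lemma 6.6 take $F=u^1$, $N=3$ and
$$\hat c_r=c,\qquad\xi_r=t_0,\qquad z=t_0/2,\qquad\gamma_3=1,\qquad(\lambda^1,\lambda^2,\lambda^3)=(L,2,\tfrac12).$$
Then $(q_1,q_2,q_3)=(q/2,q,q)$, $V^1=V^2=A_3$ and $V^3=A_2$. Subtract $L$ from $f$ and let $L\to\infty$. We have $\sigma^1_r\to1$ for each $r$, and the $w_r$ become proportional to $(1,2,2)$. Hence $\langle\gamma\rangle_3\to\pi:=2/5$. It suffices to show that $J_1<J_2$ in the limit system, which is
$$\begin{aligned}
(4+q_r)J_r-(2+q_r)A_3-A_2&=(1+q_r)\pi\qquad(r=1,2),\\
A_3+(3+q)(J_3-A_3)&=-1-(1+q)(1-\pi).
\end{aligned}$$
Put $D=A_2-2A_3-3\pi$. The first two equations say that
$$J_r-A_3-\pi=\frac{D}{4+q_r}\qquad(r=1,2).$$
Averaging them gives $A_2-A_3-\pi=\theta D$ for some $\theta\in(0,\frac14]$.

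Suppose that $D\ge0$. Then $A_2-A_3\ge\pi$. Since $(1-\pi)(A_2-A_3)+\pi(J_3-A_3)=0$, we get $J_3-A_3\le-(1-\pi)$. The third equation then gives $A_3\ge1-2\pi$. Consequently
$$D=\theta D-A_3-2\pi\le\theta D-1,$$
which is impossible. So $D<0$, and $q_1<q_2$ implies $J_1<J_2$. $\square$

**Proof of Theorem 4.2.** Again 1 implies 2.

*3 implies 1.* In a purely atomic game, $q_r=q:=p-1$ on every used arc. By (6.1),
$$f_r=\gamma_r+\sum_i(\lambda^i-\gamma_r)_+ .$$
This is nonincreasing in $r$, because $\gamma_r<\max_i\lambda^i$ on used arcs. System (6.2) is (6.5) with $g=f+qE$, where $E_r=\sum_i\sigma^i_rV^i$.

Define a map $\Psi$ on $\mathbb R^m$ as follows. Given $E$, solve (6.5) with $g=f+qE$, and set $\Psi(E)_r=\sum_i\sigma^i_rV^i$. By Lemma 6.5, $\Psi$ is a contraction of ratio at most $q/(1+q)$. Its fixed point gives the solution of (6.2).

We claim that $\Psi$ preserves the closed cone of nonincreasing vectors. If $E$ is nonincreasing, so is $g$, and hence so is $A$. Thus $V^i$ is a nonincreasing function of $\lambda^i$. For $r<t$, the ratio $\sigma^i_t/\sigma^i_r$ on $I_r$ is proportional to $(\lambda^i-\gamma_t)_+/(\lambda^i-\gamma_r)$, which is nondecreasing in $\lambda^i$. Oppositely ordered functions have nonpositive covariance. Applied under the probability vector $\sigma_r$, this gives $\Psi(E)_t\le\Psi(E)_r$ and proves the claim.

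The fixed point therefore lies in the cone. The corresponding $A$ is nonincreasing, and Lemma 6.4 applies.

*2 implies 3.* If $tc''(t)/c'(t)$ takes a single value $p-1$ over all $c\in\mathcal C$ and $t>0$, then integration gives 3. Otherwise choose the functions and loads in Lemma 6.6 so that $q_1>q_2$ with $z=0$. Take $F=CS$, $N=2$, $\gamma_3=2$ and $(\lambda^1,\lambda^2)=(3,1)$. Then $f=(4,4,3)$, $V^1=A_3$ and $V^2=A_2$.

Put $E=\frac34V^1+\frac14V^2$ and $D=4+V^1+V^2-3E$. The first two equations of (6.2) say that
$$J_r-E=\frac D{3+q_r}\qquad(r=1,2).$$
Hence $V^2-E=\theta D$ for some $\theta\in(0,\frac13]$.

Suppose that $D\le0$. Then $V^2\le E\le V^1$, and so $J_3\ge V^1$. The third equation, $J_3+h^1_3(J_3-V^1)=3$, gives $V^1\le3$. Consequently
$$D=(4-V^1)+2(V^1-E)+(V^2-E)\ge1+\theta D,$$
which is impossible. So $D>0$, and $q_1>q_2$ implies $J_1<J_2$. $\square$

### 6.4 Proofs of Theorems 3.1 and 3.2

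The examples are built from the positive, increasing, convex functions
$$\varphi_\eta(t)=\eta\log(1+e^{t/\eta}),\qquad\psi_\eta(t)=\eta e^{t/\eta}.$$
As $\eta\to0$, $\varphi_\eta$ tends uniformly to $t_+$. Also,
$$0<\varphi_\eta'<1,\qquad 0<\varphi_\eta''\le1/\eta,\qquad\varphi_\eta=-\eta\log(1-\varphi_\eta'),\qquad\psi_\eta=\eta\psi_\eta'.$$

Suppose that $n$ atomic players all use an arc with cost $c$ and fixed load $z$, and that their marginal costs add up to $\Lambda>nc(z)$. Their total flow there is the unique positive root $y(\Lambda)$ of
$$n\,c(z+y)+y\,c'(z+y)=\Lambda.\tag{6.6}$$
It is continuous and increasing in $\Lambda$.

**Lemma 6.7.** *Fix $\tau>z$. Let $\eta\to0$ and $\Lambda_\eta\to\Lambda$. Write $y=y(\Lambda_\eta)$, and evaluate $c$ and $c'$ at $z+y$.*

(a) *If $c=\gamma+\psi_\eta(\cdot-\tau)$ and $\Lambda>n\gamma$, then $y\to\tau-z$, $\;c'\to(\Lambda-n\gamma)/(\tau-z)$ and $c=\gamma+O(\eta)$.*

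(b) *If $c=\kappa\eta+\varphi_\eta(\cdot-\tau)$ with $\kappa\in\{0,1\}$, and $0<\Lambda<\tau-z$, then $y\to\tau-z$, $\;c'\to\Lambda/(\tau-z)$ and $c=O(\eta)$.*

(c) *For the same $c$ and $\Lambda>\tau-z$, the flow $y$ tends to the root $y_0$ of $n(z+y_0-\tau)+y_0=\Lambda$. Moreover $c'\to1$ and $c\to z+y_0-\tau$.*

*Proof.* For fixed $y<\tau-z$, the left side of (6.6) tends to $n\gamma$ in (a), and to $0$ in (b) and (c). For fixed $y>\tau-z$, it tends to $\infty$ in (a), and to $n(z+y-\tau)+y$ in (b) and (c). Monotonicity gives the limits of $y$. The remaining statements follow from (6.6) and the properties of $\varphi_\eta$ and $\psi_\eta$ listed above. $\square$

**Proof of Theorem 3.1, part 1.** Let $x$ be the CE without decentralization, $\mu=\mu(\bar\alpha)$, and $j$ a largest atomic player. For atomic $i$, (6.1) shows that $x^i_r/x^j_r$ is nonincreasing in $\gamma_r$ on the arcs used by $j$. Hence $u^i/T^i\le u^j/T^j$, as also shown in [10, Lemma 3.3]. The nonatomic players pay $\mu$, so
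$$CS(\bar\alpha)-\mu M=\sum_{i\ge1}(u^i-\mu T^i)\le\rho\,(u^j-\mu T^j).$$

Let $\tilde\xi$ be the loads under $\alpha$. The numbers $\tilde\xi_r-(\xi_r-x^j_r)$ add up to $T^j$. Player $j$ therefore has a feasible flow $v$ with $v_r\le(\tilde\xi_r-\xi_r+x^j_r)_+\le\tilde\xi_r$. If she deviates from $x$ to $v$, each arc she uses has load at most $\tilde\xi_r$. By Theorem 2.1, $c_r(\tilde\xi_r)\ge\mu$ for all $r$. Thus
$$u^j-\mu T^j\le\sum_rv_r\big(c_r(\tilde\xi_r)-\mu\big)\le CS(\alpha)-\mu M.$$
It follows that $CS(\bar\alpha)\le\rho\,CS(\alpha)-(\rho-1)\mu M\le\rho\,CS(\alpha)$. $\square$

**Proof of Theorem 3.1, part 2.** Rescale so that the largest weight is 1. Then $\rho=M$, and $K:=M-\frac12>T^N$. Choose $b$ with
$$\frac1{2M}<b<\frac1{2(M-T^N)},$$
then a small $\delta>0$, and then a small $\eta>0$. Take
$$c_1(t)=\psi_{\eta^3}(t-K),\qquad c_2(t)=\eta+\varphi_\eta(t-\tfrac12+\delta),\qquad c_3(t)=b+t .$$
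Limits below are for $\eta\to0$. Constants in estimates involving $\eta$ may depend on $T$, $b$ and $\delta$.

We use the following observation twice. Let $y_1,y_2$ solve (6.6) on arcs 1 and 2 for the same $n$ and $\Lambda$, and let $W^1+\dots+W^n=y_1+y_2$. Put
$$\lambda^i=\frac{W^i+\gamma_1/d_1+\gamma_2/d_2}{1/d_1+1/d_2}.\tag{6.7}$$
Then $\sum_i\lambda^i=\Lambda$. The flows $(\lambda^i-\gamma_r)/d_r$ add up to $W^i$ over the two arcs, and to $y_r$ over the players.

*Step 1: the CE without decentralization.* Take $n=N$, no fixed load, and $W^i=T^i$. By Lemma 6.7(a),(c) and the intermediate value theorem, $y_1+y_2=M$ for some $\Lambda\to\frac12+N\delta$. At this value,
$$y_1\to K,\quad y_2\to\tfrac12,\quad\gamma_1\to0,\quad\gamma_2\to\delta,\quad d_2\to1,\quad\lambda^i\to\frac{(T^i+\delta)(\frac12+N\delta)}{M+N\delta}.$$
The last limit is $T^i/(2M)+O(\delta)$, which lies in $(\delta,b)$ for small $\delta$. So every player has positive flow on arcs 1 and 2, and nobody wants arc 3. This flow is the CE, and
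$$CS(\bar\alpha)\to\frac\delta2,\qquad u^i(\bar\alpha)\to\delta\Big(\frac{T^i}{2M}+O(\delta)\Big)\qquad(1\le i\le N).\tag{6.8}$$

*Step 2: the CE under $\underline\alpha$.* Take $n=N-1$ and the fixed load $z^*=(T^N,0,0)$. For $\Lambda\in(0,\frac12-\delta)$, Lemma 6.7(a),(b) gives
$$y_1\to K-T^N,\qquad y_2\to\tfrac12-\delta,\qquad\gamma_1=O(\eta^3),\qquad\gamma_2=O(\eta).$$
Hence $y_3:=M-T^N-y_1-y_2\to\delta$. Let each of the $k$ largest opponents send $y_3/k$ on arc 3. Accordingly, put $W^j=1-y_3/k$ for them and $W^j=T^j$ for the others.

The numbers (6.7) tend to $\Lambda/(M-T^N-\delta)$ times the limits of the $W^j$. For a largest opponent we require $\lambda^j=b+y_3+y_3/k$. In the limit, this equation reads
$$\frac{(1-\delta/k)\,\Lambda}{M-T^N-\delta}=b+\delta+\frac\delta k .$$
Its root is $\Lambda_0=b(M-T^N)+O(\delta)$, which lies in $(0,\frac12-\delta)$ for small $\delta$. By the intermediate value theorem, the exact equation has a root $\Lambda^*\to\Lambda_0$.

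At this root, all opponents have positive flow on arcs 1 and 2. The smaller ones have $\lambda^j\to T^jb+O(\delta)<b$, so they do not want arc 3. Arc 1 is the cheapest, because $\gamma_1=O(\eta^3)$ while the other arcs cost at least $\eta$. We have thus found the CE under $\underline\alpha$. Mark its quantities with a star. Its costs satisfy
$$U(\underline\alpha)=O(\eta^3),\qquad CS(\underline\alpha)\to\delta(b+\delta),\qquad u^j(\underline\alpha)\to\begin{cases}\delta(b+\delta)/k&\text{if }T^j=1,\\0&\text{otherwise.}\end{cases}\tag{6.9}$$

*Step 3: $z^*$ is the unique minimizer of $\Pi$.* Suppose that $\Pi(z)\le\Pi(z^*)$, and let $e=z_2+z_3$. Arcs 2 and 3 cost at least $\eta$, so $e=O(\eta^2)$. Let $\xi$ be the loads induced by $z$, and $y=\xi-z$. By Lemma 6.1,
$$|\xi_r-\xi_r^*|\le e,\qquad|y_r-y_r^*|\le2e .$$
In particular $\gamma_2=O(\eta)$ and $y_3>0$. Some opponent $i$ therefore has
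$$b\le\lambda^i\le\gamma_1+d_1=(1+\eta^3)d_1,$$
so $d_1\ge b/2$.

An opponent $j$ who avoided arc 2 would have $\lambda^j\le\gamma_2<b$. She would then use only arc 1, giving $T^jb/2\le\lambda^j=O(\eta)$, which is false for small $\eta$. So all opponents use arc 2. Summing their marginal costs, and using $c_2'<1$ and $c_2''\le1/\eta$,
$$\gamma_1\Big(n+\frac{y_1}{\eta^3}\Big)=n\gamma_1+y_1d_1\ \ge\ \sum_j\lambda^j=n\gamma_2+y_2d_2\ \ge\ \Lambda^*-O(e/\eta).$$
On the other hand, $\gamma_1^*=\eta^3\Lambda^*/(n\eta^3+y_1^*)$, and $y_1^*$ is bounded away from zero. It follows that $\gamma_1\ge\gamma_1^*-O(\eta^2e)$. Therefore
$$\Pi(z)\ge(T^N-e)\gamma_1+\eta e\ge\Pi(z^*)+e\big(\eta-O(\eta^2)\big),$$
with constants independent of $z$. For small $\eta$ this forces $e=0$.

Consequently $\underline\alpha$ is optimal and attains $\min\Pi$. Every optimal strategy has aggregate flow $z^*$, and hence the costs (6.9). To obtain the stated ratios, compare (6.8) with (6.9), choosing $b$ close to $1/(2M)$, then $\delta$ small, and then $\eta$ small. $\square$

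**Proof of Theorem 3.2.** Fix $0<\delta<1/10$. Let $T^1=T^2=1+20\delta$ and
$$c_1(t)=\varphi_\eta(t-2+\delta),\qquad c_2(t)=2\delta+\psi_\eta(t-40\delta),\qquad c_3(t)=1+2\delta+t .$$

First consider the game without decentralization. Apply Lemma 6.7(a),(c) with $n=2$ and no fixed load. There is $\Lambda\to2+2\delta$ for which $y_1+y_2=2+40\delta$, with
$$y_1\to2,\qquad y_2\to40\delta,\qquad\gamma_1\to\delta,\qquad\gamma_2\to2\delta.$$
Sharing both arcs equally gives each player the marginal cost $\Lambda/2\to1+\delta<c_3(0)$. This is therefore the CE, and $\mu(\bar\alpha)\to\delta$. By Theorem 2.1,
$$\inf_\alpha U(\alpha)\ge T^2\mu(\bar\alpha)\ge\delta-o(1).$$

Now let player 2 lead with $z=(1-10\delta,\,30\delta,\,0)$. Suppose that the follower has marginal cost $\Lambda\in[1+2\delta,1+6\delta]$. Lemma 6.7(a),(b), with $n=1$, gives
$$y_1\to1+9\delta,\qquad y_2\to10\delta,\qquad\gamma_1\to0,\qquad\gamma_2\to2\delta,$$
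and her flow on arc 3 is $y_3=(\Lambda-1-2\delta)/2$. These flows add up to her weight for some $\Lambda\to1+4\delta$, and they then form her best reply. Thus $\Pi(z)\to30\delta\cdot2\delta=60\delta^2$.

The ratio $\inf U/\min\Pi$ is therefore at least $1/(60\delta)-o(1)$. It exceeds $Q$ when $\delta$, and then $\eta$, are small enough. $\square$

## References

[1] U. Bhaskar, L. Fleischer and C.-C. Huang. The price of collusion in series-parallel networks. *IPCO*, 2010.

[2] P. W. Goldberg and P. Polpinit. The price of selfish Stackelberg leadership in a network game. arXiv:0711.1242, 2007.

[3] P. T. Harker. Multiple equilibrium behaviors on networks. *Transportation Science* 22:39–46, 1988.

[4] T. Harks. Stackelberg strategies and collusion in network games with splittable flow. *Theory of Computing Systems* 48:781–802, 2011.

[5] T. Harks. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684, 2026.

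[6] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research* 37, 2012.

[7] A. Hayrapetyan, É. Tardos and T. Wexler. The effect of collusion in congestion games. *STOC*, 89–98, 2006.

[8] C.-C. Huang. Collusion in atomic splittable routing games. *Theory of Computing Systems* 52, 2013.

[9] A. Orda, R. Rom and N. Shimkin. Competitive routing in multiuser communication networks. *IEEE/ACM Transactions on Networking* 1:510–521, 1993.

[10] C. Wan. Coalitions in nonatomic network congestion games. *Mathematics of Operations Research* 37, 2012. Numbering as in arXiv:1203.5822.

[11] C. Wan. Strategic decentralization in binary choice composite congestion games. arXiv:1506.03479, 2015.
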